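# A sharp generalization analysis for linear predictors with many outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear and kernel predictors with $K$ outputs, unit Frobenius norm, and a loss that is Lipschitz in the sup norm, Lei et al. (2019) bounded the excess risk from $n$ examples by $O(\log^{3/2}(nK)/\sqrt n)$. We show that the exact minimax order is $\log(eK)/\sqrt n$ whenever $n\ge K$. More generally, we determine the rate up to universal constants for every $n$, every $K$, and $\ell_p$-Lipschitz losses with $2\le p\le\infty$. The logarithm of the sample size is removed by applying the "rectangles" argument of Mehta (2023) to each eigendirection of the data.

## 1 Introduction

The subject of this note is linear and kernel prediction with many outputs, which includes multi-class classification, multi-label classification, and vector-valued regression.

Let $\mathcal H$ be a separable Hilbert space. A predictor is a linear map $W:\mathcal H\to\mathbb R^K$ with rows $w_1,\dots,w_K$, and the comparator class is $\mathcal B=\{W:\sum_k\|w_k\|^2\le1\}$, the unit ball of the Frobenius norm $\|\cdot\|_F$. For a fixed $p\in[2,\infty]$, learning proceeds as follows:

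- The learner is given a loss $\ell$ such that $|\ell(v,y)-\ell(v',y)|\le\|v-v'\|_p$ for every label $y$.
- It receives $n$ independent examples $(x_i,y_i)$ from an unknown distribution $P$ with $\|x\|\le1$.
- It outputs a function $\hat f:\mathcal H\to\mathbb R^K$, which need not be linear.

The main case is $p=\infty$. Up to a constant rescaling, it covers cross-entropy, the multi-class hinge loss, and the margin ramp loss.

We study the *minimax excess risk*
$$
\mathcal R^*_p(n,K):=\sup_{\ell}\ \inf_{\hat f}\ \sup_P\Big\{\mathsf E\,\ell(\hat f(x),y)-\inf_{W\in\mathcal B}\mathsf E\,\ell(Wx,y)\Big\}.
$$
Write $\phi_i=\ell(\cdot,y_i)$, let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, and define the Rademacher complexity
$$
\mathfrak R:=\mathsf E_\sigma\sup_{W\in\mathcal B}\sum_{i=1}^n\sigma_i\phi_i(Wx_i).
$$
By symmetrization, empirical risk minimization has expected excess risk at most $2\,\mathsf E\mathfrak R/n$.

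For $p=\infty$, vector contraction (Lei et al., 2015; Maurer, 2016) and sup-norm covering (Lei et al., 2019, building on Zhang, 2004) together give a bound of order
$$
\frac{\min\{\sqrt K,\ \log^{3/2}(nK)\}}{\sqrt n}.\tag{1}
$$
Powers of $\log n$ also appear in the contraction inequality of Foster and Rakhlin (2019), in the multi-output bounds of Reeve and Kabán (2020), and in the Rademacher bounds that Attias and Kontorovich (2024) derive from their fat-shattering estimates. To our knowledge, it has remained open whether the rate $1/\sqrt n$ is compatible with a polylogarithmic dependence on $K$ for all such losses, and, if so, which power of $\log K$ is correct.

We settle both questions. For $n\ge K$,
$$
\mathcal R^*_\infty(n,K)\asymp\frac{\log(eK)}{\sqrt n},
\qquad\text{and more generally}\qquad
\mathcal R^*_p(n,K)\asymp\frac{K^{1/p}\min\{p,\log(eK)\}}{\sqrt n}.\tag{2}
$$
Theorem 1 also gives the exact order when there are more outputs than examples.

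The starting point is an argument from bandit theory. Mehta (2023) replaced a $\log T$ factor in the regret of UCB-N by the logarithm of the independence number. He observed that a sum of rectangles with dyadic heights and bounded integer widths is controlled by its largest term, however many scales there are. We attach one such family of rectangles to each eigendirection of the sample. Its width is zero at coarse scales, where the direction can be ignored, and is capped at fine scales, because the direction carries only $K$ parameters. We combine this with Talagrand's chaining bound for uniformly convex sets.

The closest result we know of that removes $\log n$ concerns one particular loss. Cohen-Addad et al. (2025) obtained the rate $\sqrt{K\log K/n}$ for $K$-means, improving on Appert and Catoni (2021). Corollary 1 shows that, with the same normalization of the parameters, general losses cost exactly an additional factor of $\sqrt{\log K}$.

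## 2 Preliminaries

Throughout, $c$ and $C$ are positive universal constants whose values may change, $\asymp$ denotes equality up to such constants, and $\log$ is the natural logarithm.

Fix the sample and restrict $\mathcal H$ to the span of the $x_i$. Let $(e_l)$ be an orthonormal eigenbasis of $\sum_i x_i\otimes x_i$, with eigenvalues $\lambda_l>0$, and put
$$
S:=\sum_i\|x_i\|^2=\sum_l\lambda_l .
$$
We identify $W$ with its list of columns $W_l:=We_l\in\mathbb R^K$.

A seminorm $\|\cdot\|$ on $\mathbb R^K$ induces the seminorm $\|W\|_X:=(\sum_i\|Wx_i\|^2)^{1/2}$. Let $N(r)$ be the least number of $\|\cdot\|_X$-balls of radius $r$ that cover $\mathcal B$, and define
$$
\mathcal E(\rho):=\int_\rho^\infty r\log N(r)\,dr .
$$

We say that $\|\cdot\|$ has *parameters* $(b,\gamma)$ if $\|v\|\le b\|v\|_2$ for all $v$, and $\mathsf E\|g\|^2\le\gamma^2$ for a standard Gaussian vector $g$. In that case, for scalars $c_l$ and independent standard Gaussian columns $G_l$,
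$$
\|W\|_X^2\le b^2\sum_l\lambda_l\|W_l\|_2^2,
\qquad
\mathsf E\|(c_lG_l)_l\|_X^2\le\gamma^2\sum_l c_l^2\lambda_l .\tag{3}
$$
The second inequality holds because the image of $x_i$ is Gaussian with covariance $\sum_l c_l^2\langle e_l,x_i\rangle^2$ times the identity.

The dual Sudakov inequality (Ledoux and Talagrand, 1991, Section 3.3) states that, for any seminorm on a finite-dimensional Euclidean space, the Euclidean unit ball is covered by at most $\exp(C\,\mathsf E\|g\|^2/r^2)$ seminorm balls of radius $r$. By (3), $\log N(r)\le C\gamma^2S/r^2$, and $N(r)=1$ for $r\ge b\sqrt S$. Therefore
$$
\mathcal E(\rho)\le C\gamma^2S\log\frac{b\sqrt S}{\rho}\qquad(0<\rho\le b\sqrt S).\tag{4}
$$
An estimate of this kind charges the same amount to every dyadic scale. Chaining uses about $\log n$ scales, which is how a factor of $\log n$ enters the earlier analyses.

The following inequality, established within the proof of Lemma 2 of Mehta (2023), lets us avoid counting scales.

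**Lemma 1 (rectangles).** *Let $\alpha\ge1$ and let $(\omega_j)_{j\in\mathbb Z}$ be integers in $[0,\alpha]$. Then*
$$
\sum_j\omega_j2^{-j}\le(\log_2\alpha+3)\sup_j\omega_j2^{-j}.
$$

Indeed, let $A$ be the supremum. The terms with $2^{-j}>A$ vanish, at most $\log_2\alpha+1$ terms have $A/\alpha<2^{-j}\le A$, and the remaining terms sum to at most $2A$.

We also need a chaining bound. For $\rho=0$, it follows from Talagrand's theorem on 2-convex sets (Talagrand, 2014, Section 4.1). We include a proof, in the spirit of the interpolation argument of van Handel (2018), because we need a truncated version.

**Lemma 2.** *If every $\phi_i$ is 1-Lipschitz with respect to $\|\cdot\|$, then for all $\rho\ge0$,*
$$
\mathfrak R\le C\big(\rho\sqrt n+\sqrt{\mathcal E(\rho)}\big).
$$

**Proof.** It suffices to treat $\rho>0$. Put $\Phi(W)=(\phi_i(Wx_i))_i$, so that $\|\Phi(W)-\Phi(W')\|_2\le\|W-W'\|_X$. Let $D=\sup_{W\in\mathcal B}\|W\|_X$. Since $\mathfrak R\le D\sqrt n$, we may assume $D\ge4\rho$.

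Let $r_j=2^{-j}D$ and $h_j=\log N(r_j)$, and fix an $r_j$-net $\mathcal N_j$ of size $e^{h_j}$. Then $h_0=0$ and $h_1\ge\log2$. Let $J\ge1$ be the largest index with $r_J\ge2\rho$. Integrating over the intervals $[r_j/2,r_j]$ gives
$$
cD^2\le\sum_{j=1}^Jr_j^2h_j\le C\mathcal E(\rho).\tag{5}
$$

Fix $W\in\mathcal B$. For $j\in\mathbb Z$, let $V_j$ minimize $\|V\|_F$ subject to $\|W-V\|_X\le r_j$. The numbers $\psi_j=\|V_j\|_F^2$ are nondecreasing and lie in $[0,1]$. Starting from $Z_0=0$, we construct $Z_1,\dots,Z_J$ with $\|W-Z_j\|_X\le2r_j$.

Given $Z_{j-1}$, let $P_j$ be the point of least Frobenius norm in the closed convex set $\{V:\|V-Z_{j-1}\|_X\le5r_j\}$. This set contains $V_j$, and $\|W-P_j\|_X\le9r_j\le r_{j-4}$. By the projection inequality, $a_j:=\|V_j-P_j\|_F$ satisfies
$$
a_j^2\le\|V_j\|_F^2-\|P_j\|_F^2\le\psi_j-\psi_{j-4}.
$$
Hence $a_j\le1$ and $\sum_ja_j^2\le4$. Let $k_j\in\{0,\dots,j\}$ be minimal subject to $a_j\le2^{k_j-j}$. Choose $U_j\in\mathcal N_{k_j}$ within $r_{k_j}$ of $2^{j-k_j}(V_j-P_j)\in\mathcal B$, and set $Z_j=P_j+2^{k_j-j}U_j$. Then $\|V_j-Z_j\|_X\le r_j$, so $\|W-Z_j\|_X\le2r_j$.

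The list $(k_i,U_i)_{i\le j}$ determines $Z_0,\dots,Z_j$, and $\|Z_j-Z_{j-1}\|_X\le6r_j$. Give this list the weight $\prod_{i\le j}e^{-h_{k_i}}/(2i+2)$. The lists of length $j$ have total weight at most $2^{-j}$. By Hoeffding's inequality and a weighted union bound, with probability at least $1-e^{-t}$, for all $W$ and $j$,
$$
\langle\sigma,\Phi(Z_j)-\Phi(Z_{j-1})\rangle\le6r_j\Big(2t+2\sum_{i\le j}\big(h_{k_i}+\log(2i+2)\big)\Big)^{1/2}.
$$
Summing over $j$ and using $\|W-Z_J\|_X\le8\rho$, we obtain
$$
\langle\sigma,\Phi(W)-\Phi(0)\rangle\le8\rho\sqrt n+CD(1+\sqrt t)+C\sum_{j=1}^Jr_j\sqrt{h_{k_j}}.
$$

For each value $k\ge1$ taken by the $k_j$, let $j(k)$ be its first occurrence. Minimality of $k_{j(k)}$ gives $r_{j(k)}\le2a_{j(k)}r_k$. Therefore, by Cauchy–Schwarz,
$$
\sum_{j=1}^Jr_j\sqrt{h_{k_j}}\le2\sum_kr_{j(k)}\sqrt{h_k}\le4\sum_ka_{j(k)}r_k\sqrt{h_k}\le8\Big(\sum_{k=1}^Jr_k^2h_k\Big)^{1/2}.
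$$
Integrating the tail bound and applying (5) finishes the proof. ∎

## 3 Improved result

Our key lemma refines (4).

**Lemma 3.** *Suppose that $\|\cdot\|$ has parameters $(b,\gamma)$ with $b,\gamma>0$, and let $\alpha=\lceil Kb^2/\gamma^2\rceil$. Then*
$$
\mathcal E(0)\le C\gamma^2S\,(\log_2\alpha+3).
$$

The number of scales in (4) has become $\log_2\alpha+3$, which does not depend on the sample. The sup norm has parameters $b=1$ and $\gamma^2=C\log(eK)$, so Lemmas 2 and 3 already give
$$
\mathfrak R\le C\log(eK)\sqrt S\qquad(p=\infty).
$$

**Proof (of Lemma 3).** Let $\kappa=\gamma^2/b^2$, so that $K\le\kappa\alpha$. For each direction $l$ and each $j\in\mathbb Z$, define
$$
t_{l,j}:=b^2\lambda_l2^j,\qquad\omega_{l,j}:=\min\{\alpha,\lfloor t_{l,j}\rfloor\}.
$$
The widths $\omega_{l,j}$ are integers in $[0,\alpha]$, and each rectangle has area
$$
\omega_{l,j}2^{-j}\le b^2\lambda_l.\tag{6}
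$$
Fix $j$ and put $r=2^{-j/2}$. We build a $2r$-cover of $\mathcal B$ in three steps.

#### Directions of width $\alpha$

Let $c_l=\min\{1,\sqrt{\alpha/t_{l,j}}\}$. In the space of the columns with $\omega_{l,j}=\alpha$, consider the ellipsoid $\{(c_lU_l)_l:\|U\|_F\le1\}$. It lies inside the unit ball of that space. By the usual volume comparison, that ball is covered by at most $\prod_{l:\,\omega_{l,j}=\alpha}(3/c_l)^K$ translates of the ellipsoid.

All other columns have $c_l=1$. Thus every $W\in\mathcal B$ can be written as
$$
W=W^0+(c_lU_l)_l,\qquad\|U\|_F\le\sqrt2,
$$
where $W^0$ is one of the centers, and $U_l=W_l$ whenever $\omega_{l,j}<\alpha$.

A direction of width $\alpha$ at scale $j$ has width $\alpha$ at exactly $1+\lfloor\log_2(t_{l,j}/\alpha)\rfloor$ scales $i\le j$. Its contribution to the logarithm of the number of centers is therefore
$$
K\log\big(3\sqrt{t_{l,j}/\alpha}\big)\le C\kappa\sum_{i\le j}\omega_{l,i}.
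$$

#### Directions of width zero

These directions satisfy $b^2\lambda_l<r^2$. By (3), deleting their columns moves $W$ by at most $r$.

#### Directions of positive width

It remains to cover the matrices $(c_lU_l)_{l:\,\omega_{l,j}\ge1}$. By (3), the corresponding Gaussian second moment is at most
$$
\gamma^2\sum_{l:\,\omega_{l,j}\ge1}c_l^2\lambda_l
=\kappa r^2\sum_{l:\,\omega_{l,j}\ge1}\min\{t_{l,j},\alpha\}
\le2\kappa r^2\sum_l\omega_{l,j}.
$$
The dual Sudakov inequality gives an $r$-cover of log-cardinality at most $C\kappa\sum_l\omega_{l,j}$.

#### Summing the rectangles

The three steps show that $\log N(2\cdot2^{-j/2})\le C\kappa\sum_l\sum_{i\le j}\omega_{l,i}$. Exchanging the order of summation, and then applying Lemma 1 and (6) to each direction, gives
$$
\begin{aligned}
\mathcal E(0)&\le2\sum_j2^{-j}\log N(2\cdot2^{-j/2})\\
&\le C\kappa\sum_l\sum_i\omega_{l,i}2^{-i}\\
&\le C\kappa(\log_2\alpha+3)\sum_lb^2\lambda_l\\
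&=C\gamma^2S(\log_2\alpha+3).\qquad∎
\end{aligned}
$$

We now extend the bound to all $p$ and to small samples. Assume $n\ge\log(eK)$, let $s$ be the largest integer in $[1,K]$ with $s\log(eK/s)\le n$, and define
$$
\Lambda:=\log\frac{eK}{s},\qquad L:=\min\{p,\log(es)\},\qquad\Gamma:=s^{1/p}\sqrt{L(L+\Lambda)}.\tag{7}
$$
Both $\Lambda$ and $L$ are at least 1. If $n\ge K$, then $s=K$ and $\Gamma\asymp K^{1/p}\min\{p,\log(eK)\}$. If $n<K$, maximality of $s$ gives $n\le2s\Lambda$.

**Lemma 4.** *If every $\phi_i$ is 1-Lipschitz in $\ell_p$, then $\mathfrak R\le C\Gamma\sqrt S$.*

**Proof.** We split the $\ell_p$ norm into seminorms whose Gaussian parameters decay geometrically.

#### Splitting the norm

Let $p'$ be the conjugate exponent of $p$, let $s_m=se^{-mL}$, and let $\beta=s^{1/p-1/2}$. For $\|z\|_{p'}\le1$, write $z=\sum_{m\ge0}z^{(m)}$ as follows. The vector $z^{(0)}$ keeps the entries with $|z_k|^{p'}<1/s_0$. For $m\ge1$, the vector $z^{(m)}$ keeps those with $1/s_{m-1}\le|z_k|^{p'}<1/s_m$. The seminorms
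$$
\|v\|_{(m)}:=\sup_{\|z\|_{p'}\le1}\langle z^{(m)},v\rangle
$$
satisfy $\|v\|_p\le\sum_m\|v\|_{(m)}$. Since $\|z^{(m)}\|_2^2\le s_m^{2/p-1}$, we may take $b_m=\beta e^{mL/2}$ as the first parameter of $\|\cdot\|_{(m)}$. For $m=0$, we take $\gamma_0=\beta\sqrt K$ as the second.

For $m\ge1$, the vector $z^{(m)}$ has at most $s_{m-1}$ nonzero entries, so we discard all $m$ with $s_{m-1}<1$. If $L<p$, then $L=\log(es)$ and only $m=1$ survives. Thus, whether or not $L=p$, every surviving $m\ge1$ satisfies $s_{m-1}^{1/p}=s^{1/p}e^{1-m}$.

Put $\nu=m(L+\Lambda)\ge2$. Then
$$
\|v\|_{(m)}\le\max_{|I|\le s_{m-1}}\|v_I\|_p\le e\,s_{m-1}^{1/p-1/\nu}\|v\|_\nu .
$$
For $\nu\ge p$, the last step is Hölder's inequality. For $\nu<p$, it follows from $\|v\|_p\le\|v\|_\nu$ and $\nu\ge L=\log(es)$. Since $\mathsf E\|g\|_\nu^2\le\nu K^{2/\nu}$ and $\log(K/s_{m-1})\le\nu$, we may take
$$
\gamma_m^2=e^{6-2m}\,m\,s^{2/p}(L+\Lambda).
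$$

Let $N_m,\mathcal E_m$ correspond to $\|\cdot\|_{(m)}$, and let $N,\mathcal E$ correspond to $\|\cdot\|_p$. Intersecting covers of radii $2^{-m-2}r$ yields cells of diameter at most $r$. Hence $N(r)\le\prod_mN_m(2^{-m-2}r)$, and
$$
\mathcal E(\rho)\le\sum_{m\ge0}4^{m+2}\,\mathcal E_m(2^{-m-2}\rho).\tag{8}
$$

#### The case $n\ge K$

Take $\rho=0$. Here $s=K$, so $Kb_0^2/\gamma_0^2=1$ and $Kb_m^2/\gamma_m^2\le e^{m(L+2)}$ for $m\ge1$. Lemma 3 gives $\mathcal E_0(0)\le CK^{2/p}S$, and $\mathcal E_m(0)\le C\gamma_m^2S\,mL$ for $m\ge1$.

#### The case $n<K$

Take $\rho=4\beta\sqrt S$. Since $n\le2s\Lambda$, we have $\rho\sqrt n\le C\Gamma\sqrt S$. By (4), the term $m=0$ in (8) vanishes, and $\mathcal E_m(2^{-m-2}\rho)\le C\gamma_m^2S\,mL$ for $m\ge1$.

#### Combining the pieces

In both cases, (8) gives
$$
\mathcal E(\rho)\le C\Gamma^2S\Big(1+\sum_{m\ge1}m^2(4/e^2)^m\Big)\le C\Gamma^2S,
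$$
and Lemma 2 completes the proof. ∎

## 4 Lower bound

The upper bound is attained by a problem with about $L$ scales, each contributing a comparable amount.

**Lemma 5.** *For $n\ge\log(eK)$, we have $\mathcal R^*_p(n,K)\ge c\,\Gamma/\sqrt n$, even if $\mathcal H$ is one-dimensional.*

**Proof.** We place a sparse code at each scale and apply Assouad's method (see Yu, 1997). Defining a function on a packing and then extending it is a device also used by Magen and Shamir (2023) for the Euclidean norm.

#### The codes

Let $M=1+\lfloor(L-1)/8\rfloor\ge L/9$, and let $u_j=16^{j-1}\lfloor se^{1-L}\rfloor$ for $j=1,\dots,M$. Since $L\le\log(es)$, we have $u_j\ge\max\{1,se^{-L}\}$. Since $L\le p$, it follows that $u_j^{1/p}\ge s^{1/p}/e$. Moreover,
$$
u:=\sum_ju_j\le17^{M-1}se^{1-L}\le se^{-(L-1)/2}.
$$
Choose $u$ disjoint blocks of $Q=\lfloor K/u\rfloor\ge1$ coordinates in $\mathbb R^K$, and assign $u_j$ of the blocks to level $j$. Because $2Q\ge\max\{2,K/u\}$, and because $x\log(eK/x)$ increases on $(0,K]$,
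$$
\log(2Q)\ge c(L+\Lambda),\qquad u_j\log(2Q)\le s\Lambda\le n.\tag{9}
$$

In each block, use the $2Q$ signed coordinate vectors as an alphabet. Among words of length $u_j$, a Hamming ball of radius $u_j/8$ contains at most $2^{0.55u_j}(2Q)^{u_j/8}\le(2Q)^{3u_j/4}$ words. Greedy selection therefore gives $2^{d_j}$ words at pairwise distance more than $u_j/8$, where
$$
d_j=\max\big\{1,\lfloor\tfrac14u_j\log_2(2Q)\rfloor\big\}.
$$
By (9), $c\,u_j(L+\Lambda)\le d_j\le s\Lambda\le n$.

Index these words by $\theta_j\in\{\pm1\}^{d_j}$ and scale them by $(Mu_j)^{-1/2}$. For $\theta=(\theta_1,\dots,\theta_M)$, let $v_\theta\in\mathbb R^K$ be their concatenation, padded with zeros. Then $\|v_\theta\|_2=1$, and
$$
\theta_j\ne\theta'_j\quad\Longrightarrow\quad\|v_\theta-v_{\theta'}\|_p\ge\delta_j:=\frac{(u_j/8)^{1/p}}{\sqrt{Mu_j}}.
$$
If $M\ge2$, then $p\ge9$, and so $\delta_{j+1}\le\delta_j/2$.

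#### The loss

A label is a list $y=(i_j,\tau_j)_{j\le M}$ with $i_j\in\{1,\dots,d_j\}$ and $\tau_j\in\{\pm1\}$. Define
$$
\ell_0(\theta,y)=\frac14\sum_{j=1}^M\delta_j\,\mathbf 1\{\theta_j(i_j)\ne\tau_j\},
\qquad
\ell(v,y)=\min_\theta\big\{\ell_0(\theta,y)+\|v-v_\theta\|_p\big\}.
$$
The loss $\ell$ is 1-Lipschitz in $\ell_p$. Considering the first level at which $\theta$ and $\theta'$ differ shows that
$$
|\ell_0(\theta,y)-\ell_0(\theta',y)|\le\tfrac12\|v_\theta-v_{\theta'}\|_p.
$$
If $v_{\hat\theta}$ is a codeword nearest to $v$, then $\|v-v_\theta\|_p\ge\frac12\|v_{\hat\theta}-v_\theta\|_p$ for every $\theta$. It follows that $\ell(v,y)\ge\ell_0(\hat\theta,y)$ for all $y$, with equality when $v=v_{\hat\theta}$. We may therefore assume that the learner predicts a codeword $v_{\hat\theta}$.

#### The distributions

Take $\mathcal H=\mathbb R$ and $x=1$, so that each $v_\theta$ belongs to $\mathcal B$. Let $\eta_j=\frac14\sqrt{d_j/n}\le\frac14$. Under $P_\theta$, the pairs $(i_j,\tau_j)$ are independent, $i_j$ is uniform, and $\tau_j=\theta_j(i_j)$ with probability $(1+\eta_j)/2$. The risk of $v_{\hat\theta}$ exceeds that of $v_\theta$ by
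$$
\frac14\sum_j\delta_j\eta_j\cdot\frac{|\{i:\hat\theta_j(i)\ne\theta_j(i)\}|}{d_j}.\tag{10}
$$
If $\theta$ and $\theta'$ differ in a single bit, at level $j$, then
$$
\mathrm{KL}(P_\theta^n\,\|\,P_{\theta'}^n)=\frac n{d_j}\,\eta_j\log\frac{1+\eta_j}{1-\eta_j}\le\frac3{16}.
$$
By Pinsker's inequality, the total variation distance is below $1/2$. For uniformly random $\theta$, every learner thus gets each bit wrong with probability at least $1/4$. The expectation of (10) is then at least
$$
\frac1{64}\sum_{j=1}^M\delta_j\sqrt{\frac{d_j}n}\ \ge\ c\,s^{1/p}\sqrt{\frac{M(L+\Lambda)}n}\ \ge\ \frac{c\,\Gamma}{\sqrt n}.\qquad∎
$$

## 5 Discussion

Lemmas 4 and 5, together with symmetrization and $S\le n$, give our main result.

**Theorem 1.** *For all $K\ge1$, $p\in[2,\infty]$, and $n\ge\log(eK)$, with $\Gamma$ as in (7),*
$$
\mathcal R^*_p(n,K)\asymp\frac{\Gamma}{\sqrt n}.
$$
*Empirical risk minimization attains this rate, and the worst-case value of $\mathfrak R/n$ has the same order. In particular, (2) holds for $n\ge K$, and for every $n\ge\log(eK)$,*
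$$
\mathcal R^*_\infty(n,K)\asymp\sqrt{\frac{\log(eK)\log(es)}n},\qquad\text{where } s\le\min\{n,K\}.
$$

For $n<\log(eK)$, the minimax excess risk is of constant order. It is at most 1, by predicting zero. It is also nonincreasing in $n$, and at $n_0=\lceil\log(eK)\rceil$ we have $\Gamma^2\ge\Lambda\ge\max\{1,\log(eK/n_0)\}\ge cn_0$.

The theorem extends to the block-norm classes studied by Lei et al. (2019). For $q\in[2,\infty]$, let $\mathcal B_q$ be the set of $W$ whose vector of row norms has $\ell_q$ norm at most 1.

**Corollary 1.** *Let $T=K\lceil3\log(8K)\rceil$. If $\dim\mathcal H\ge T$ and $n\ge TK$, then the minimax excess risk relative to $\mathcal B_q$ is of order*
$$
\frac{K^{1/2-1/q+1/p}\min\{p,\log(eK)\}}{\sqrt n}.
$$
*For $p=q=\infty$, this is $\sqrt K\log(eK)/\sqrt n$.*

**Proof.** The upper bound follows from $\mathcal B_q\subseteq K^{1/2-1/q}\mathcal B$.

For the lower bound, use the codes and loss of Lemma 5 with $s=K$, so that $d_j\le K$. Let $\pi$ be the cyclic shift of the $K$ coordinates, and let $\zeta=K^{1/2-1/q}/\sqrt{2T}$. Draw $\theta^1,\dots,\theta^T$ independently and uniformly. The input is the $a$-th of $T$ orthonormal vectors, with $a$ uniform. The label is $(a,y)$, where $y$ is generated from $\theta^a$ as before, now with $\eta_j=\frac14\sqrt{Td_j/n}\le\frac14$. The loss is $\zeta\,\ell(\pi^{-a}v/\zeta,y)$, and the comparator has columns $\zeta\pi^av_{\theta^a}$.

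For each row of the comparator, $\|w_k\|^2/\zeta^2$ is a sum of independent $[0,1]$-valued variables with total mean $T/K$. By Chernoff's inequality and a union bound, all these sums are at most $2T/K$ with probability at least $7/8$. On that event, the comparator lies in $\mathcal B_q$.

Let $\Delta=\frac\zeta4\sum_j\delta_j\eta_j$. The analogue of (10) is always at most $\Delta$, and the same divergence calculation shows that its expectation is at least $\Delta/4$. The event above therefore contributes at least $\Delta/8$ to this expectation. Finally, $\Delta\ge c\,\zeta\,\Gamma\sqrt{T/n}$, which is the claimed order. ∎

The upper bounds apply to every Lipschitz loss, whereas the lower bounds use a specially constructed nonconvex loss. Particular losses can be easier. For example, stochastic gradient descent over $\mathcal B$ has excess risk $O(1/\sqrt n)$ whenever the loss is convex. Theorem 1 gives the best guarantee that follows from the Lipschitz condition alone.
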